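# A SHORT PROOF OF CONSISTENCY FOR EMPIRICAL BAYES ESTIMATION OF A PRIOR DENSITY ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the two consistency theorems of Healy and Kim (1996) for their estimator of a prior density on $S^2$, with one normalizing constant corrected. The hypotheses are theirs: the sampling density is known, continuous and rotationally symmetric, its Fourier coefficients are not too small, and the prior is either the pointwise sum of its Fourier series or has square integrable derivatives. The method is to move the north pole, placing it at the parameter to find the mean and at the point of evaluation to bound the variance. Neither analysis on the rotation group nor the addition formula is used.

*AMS subject classifications.* Primary 62G05; secondary 62H11, 33C55.

*Key words and phrases.* Consistency, deconvolution, directional data, spherical harmonics.

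## 1. Introduction

Suppose that a direction $\mu\in S^2$ is drawn from an unknown prior and is observed with an error symmetric about $\mu$. Healy and Kim (1996) estimated the prior density by a truncated series of spherical harmonics. Their main results are pointwise consistency and a rate of convergence in $L^2$, under the conditions restated in Theorems 3.2 and 3.3 below.

Related earlier work includes Hendriks (1990), on series estimation without observational error, and van Rooij and Ruymgaart (1991), on spherical deconvolution. Optimal rates for directional mixtures were later studied by Kim and Koo (2000). The broader model in which the error is a random rotation is treated in Healy, Hendriks and Kim (1998), Kim and Koo (2002) and Jeon and Van Keilegom (2023), through the representation matrices of the rotation group. Recently Jaffe, Santoro and Sen (2026) have developed empirical Bayes methods on manifolds that estimate the marginal density instead of the prior.

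The original proof has three ingredients. The mean of the estimator comes from a convolution lemma, proved by integrating over $SO(3)$ with Euler angles and representation matrices. The variance comes from the addition formula for spherical harmonics. The bias comes from Lemma 4.1 of Hendriks (1990).

The shortest alternative known to us replaces the first ingredient by the classical Funk–Hecke formula. That formula and the addition formula then have to be proved. In Dai and Xu (2013), Chapter 1, for example, one constructs the reproducing kernel, identifies it with a Gegenbauer polynomial to obtain the addition formula, deduces the Funk–Hecke formula for polynomials, and passes to a limit.

Our aim is to do without these steps. The estimator solves a system of moment equations in which no coordinates appear, so each calculation may be made with its own north pole. At the pole only one harmonic of each degree is nonzero. The formula for the mean then reduces to the definition of a Fourier coefficient, and the bound on the variance reduces to Pythagoras' theorem. Apart from their definition, all we take from the theory of spherical harmonics is that they form an orthonormal basis of eigenfunctions of the Laplacian.

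The devices themselves are classical. Changing the polar axis is a traditional way of proving the addition formula; see Jackson (1999), Section 3.6. Our Lemma 3.1 is the Funk–Hecke formula, and its proof is the familiar argument of averaging about an axis [compare Seeley (1966)], written in coordinates that make the average evident. Conditioning on the unobserved direction appears in Proposition 3 of Jeon and Van Keilegom (2023). The bias is handled by the standard spectral argument, which gives the half of Hendriks' lemma that is needed. What we contribute is the arrangement: once the change of pole is applied to the estimator itself, one observation settles both the mean and the variance.

The paper is laid out as follows.

Section 2 recalls the spherical harmonics. In Section 3 we define the estimator and state the results, numbered as in Healy and Kim (1996). We also explain there why a factor $2\pi$ in their estimator has to be removed. Section 4 considers the Fisher–von Mises distribution. The two theorems are proved in Section 5, and the one lemma in the Appendix.

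## 2. Fourier analysis on the sphere

Let $d\omega$ be area measure on $S^2$, and write $\langle g,h\rangle=\int_{S^2}g\bar h\,d\omega$, with norm $\|\cdot\|_2$. The same notation is used for vector fields, with the dot product under the integral. Let $\Delta=\operatorname{div}\nabla$ be the Laplace–Beltrami operator.

Any point $\eta\in S^2$ can serve as the *pole* of a coordinate system, with colatitude $\theta$ and longitude $\phi$. Thus $\cos\theta=\eta^t\omega$ at the point $\omega$. The spherical harmonics of this system are

$$
Y_q^l=a_{lq}\,(\sin\theta)^{|q|}\,P_l^{(|q|)}(\cos\theta)\,e^{iq\phi},\qquad |q|\le l,\quad l\ge0. \tag{1}
$$

Here $P_l$ is the Legendre polynomial, with $P_l(1)=1$, and the $a_{lq}$ are real normalizing constants. We need only

$$
c_l:=a_{l0}=\sqrt{\frac{2l+1}{4\pi}}.
$$

The $Y_q^l$ are smooth, form an orthonormal basis of $L^2(S^2)$, and satisfy $-\Delta Y_q^l=l(l+1)Y_q^l$; see Courant and Hilbert (1953) or Dai and Xu (2013), Chapter 1.

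Consequently $H_l=\operatorname{span}\{Y_q^l:|q|\le l\}$ is the whole eigenspace of $-\Delta$ for the eigenvalue $l(l+1)$. In particular, *$H_l$ is the same in every coordinate system.* We can also read off from (1) that

$$
Y_0^l(\eta)=c_l,\qquad Y_q^l(\eta)=0\quad\text{for }q\ne0. \tag{2}
$$

For an integrable function $g$, the Fourier coefficients and partial sums are

$$
\hat g_q^l=\langle g,Y_q^l\rangle,\qquad g_N=\sum_{l=0}^N\sum_{q=-l}^l\hat g_q^l\,Y_q^l .
$$

## 3. Estimation

Given $\mu\in S^2$, let an observation have density $f(\mu^tx)$, where $f$ is a known continuous function on $[-1,1]$. If $\mu$ has prior density $\pi(\cdot)$, the marginal density is

$$
m(x)=\int_{S^2}f(\mu^tx)\,\pi(\mu)\,d\mu .
$$

Note that $m\le M:=\max f$. Let $X,X_1,\dots,X_n$ be independent with density $m$. Put

$$
\hat f_0^l=\int_{S^2}f(\eta^tx)\,Y_0^l(x)\,dx,\qquad
\lambda_l=\frac{\hat f_0^l}{c_l}=2\pi\int_{-1}^1f(z)P_l(z)\,dz. \tag{3}
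$$

These numbers are real and do not depend on the coordinate system. The following lemma is proved in the Appendix.

**LEMMA 3.1.** *For every prior density $\pi(\cdot)$ and all $|q|\le l$, we have $E\,\overline{Y_q^l(X)}=\lambda_l\,\hat\pi_q^l$.*

Choose $b=b(n)>0$ and let $N=\lfloor1/b\rfloor$. When $\hat f_0^l\neq0$ for $l\le N$, the estimator of the prior is

$$
\pi^n=\sum_{l=0}^N\sum_{q=-l}^l\Bigg(\frac1{n\lambda_l}\sum_{j=1}^n\overline{Y_q^l(X_j)}\Bigg)Y_q^l . \tag{4}
$$

Equation (8) of Healy and Kim (1996) has $2\pi\lambda_l$ in place of $\lambda_l$. The extra factor enters in their Appendix, where an integral over $S^2$, of total mass $4\pi$, is equated with one over $SO(3)$, of total mass $8\pi^2$. Since $\lambda_0=1$, the estimator as printed integrates to $1/(2\pi)$, whereas (4) integrates to 1. The correction is therefore necessary.

We can now state the two theorems. The notation $a_n\ll a_n'$ means $a_n=O(a_n')$.

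**THEOREM 3.2.** *Let $f$ be continuous, and let $\pi(\cdot)$ be the pointwise sum of its Fourier series. Let $b\to0$ in such a way that $\hat f_0^l\ne0$ for $0\le l\le N$ and*

$$
\frac1n\sum_{l=0}^N\frac{(2l+1)^2}{|\hat f_0^l|^2}\to0. \tag{5}
$$

*Then $E|\pi^n(\omega)-\pi(\omega)|^2\to0$ for every $\omega\in S^2$.*

**THEOREM 3.3.** *Let $f$ be continuous, and let $\pi(\cdot)$ have square integrable derivatives up to order $s\ge1$. Assume that $|\hat f_0^l|^2\ge Cl^{-u}$ for all $l\ge1$, where $C>0$ and $u>-2s-3$. Then, with $b=n^{-1/(2s+3+u)}$,*

$$
E\|\pi^n-\pi\|_2^2\ll n^{-2s/(2s+3+u)} .
$$

This choice of $b$ is the one made in the original proof. No condition is needed at $l=0$, because $\hat f_0^0=c_0$. Derivatives may be taken in the weak sense, which includes the case of classical derivatives that are square integrable.

## 4. An application

For the Fisher–von Mises distribution, $f(z)$ is a positive multiple of $e^{\kappa z}$, where $\kappa>0$. Healy and Kim (1996), Section 4.2, verify that $\hat f_0^l\neq0$ for $l\le N$ when $\kappa$ is large relative to $N$. This step can also be shortened. By Rodrigues' formula $P_l(z)=(2^ll!)^{-1}(d/dz)^l(z^2-1)^l$ and $l$ integrations by parts,

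$$
\int_{-1}^1e^{\kappa z}P_l(z)\,dz=\frac{\kappa^l}{2^l\,l!}\int_{-1}^1e^{\kappa z}(1-z^2)^l\,dz>0 .
$$

This is a classical calculation, the right side being Poisson's integral for a modified Bessel function.

Thus no restriction on $\kappa>0$ is needed. Condition (5) holds if $b\to0$ slowly enough, and Theorem 3.2 then covers every prior that is the pointwise sum of its Fourier series. Theorem 3.3 does not apply here, since the coefficients decay faster than any power of $l$.

## 5. Consistency proofs

By (4), $\pi^n$ is the unique element of $H_0\oplus\dots\oplus H_N$ such that

$$
\langle\pi^n,h\rangle=\frac1{n\lambda_l}\sum_{j=1}^n\overline{h(X_j)}\qquad\text{for all }h\in H_l,\ l\le N .
$$

These equations involve no coordinates. Hence (4) defines the same function in every coordinate system.

Fix $\omega\in S^2$ and *take $\omega$ as the pole.* By (2), only the terms with $q=0$ remain when (4) is evaluated at $\omega$. Therefore

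$$
\pi^n(\omega)=\frac1n\sum_{j=1}^nk(X_j),\qquad\text{where }k=\sum_{l=0}^N\frac{c_l}{\lambda_l}\,Y_0^l .
$$

By orthonormality, $\|k\|_2^2$ equals

$$
V_N:=\sum_{l=0}^N\frac{c_l^2}{\lambda_l^2}=\frac1{(4\pi)^2}\sum_{l=0}^N\frac{(2l+1)^2}{|\hat f_0^l|^2}.
$$

Since $m\le M$, it follows that $n\operatorname{Var}\pi^n(\omega)\le E\,k(X)^2\le MV_N$. Moreover $E\pi^n=\pi_N$, by (4) and Lemma 3.1. So for every $\omega\in S^2$,

$$
E|\pi^n(\omega)-\pi(\omega)|^2\le\frac{MV_N}{n}+|\pi_N(\omega)-\pi(\omega)|^2 . \tag{6}
$$

**PROOF OF THEOREM 3.2.** The first term on the right of (6) tends to 0 by (5). The second tends to 0 because $N\to\infty$ and the Fourier series converges to $\pi(\omega)$. □

**PROOF OF THEOREM 3.3.** Integrating (6) over the sphere gives

$$
E\|\pi^n-\pi\|_2^2\le\frac{4\pi MV_N}{n}+\|\pi-\pi_N\|_2^2 . \tag{7}
$$

The $\hat f_0^l$ are bounded, by the Cauchy–Schwarz inequality in (3), so the hypothesis forces $u\ge0$. Each of the $N+1$ terms of $V_N$ is then at most a fixed multiple of $N^{2+u}$. Hence $V_N\ll b^{-(3+u)}$.

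For the second term, let $D^s=(-\Delta)^{s/2}$ if $s$ is even, and $D^s=\nabla(-\Delta)^{(s-1)/2}$ if $s$ is odd. If $g$ has square integrable derivatives up to order $s$, then $s$ integrations by parts give

$$
\langle D^sg,D^sY_q^l\rangle=\langle g,(-\Delta)^sY_q^l\rangle=(l(l+1))^s\,\hat g_q^l .
$$

Taking $g$ to be a spherical harmonic shows that the $(l(l+1))^{-s/2}D^sY_q^l$, $l\ge1$, are orthonormal. Taking $g=\pi$ and applying Bessel's inequality to this system, we get

$$
\sum_{l\ge1}\sum_{q=-l}^l(l(l+1))^s\,|\hat\pi_q^l|^2\le\|D^s\pi\|_2^2<\infty .
$$

Every $l>N$ satisfies $l(l+1)>b^{-2}$, and so

$$
\|\pi-\pi_N\|_2^2=\sum_{l>N}\sum_{q=-l}^l|\hat\pi_q^l|^2\le b^{2s}\|D^s\pi\|_2^2 .
$$

The right side of (7) is therefore $\ll n^{-1}b^{-(3+u)}+b^{2s}=2n^{-2s/(2s+3+u)}$. □

## APPENDIX

**PROOF OF LEMMA 3.1.** We claim that

$$
\int_{S^2}f(\mu^tx)\,h(x)\,dx=\lambda_l\,h(\mu)\qquad\text{for all }h\in H_l,\ \mu\in S^2. \tag{8}
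$$

Fix $\mu$ and *take $\mu$ as the pole*, so that $f(\mu^tx)=f(\cos\theta)$. By linearity it suffices to check (8) on the harmonics $h=Y_q^l$ of this coordinate system. If $q\ne0$, the left side vanishes because $\int_0^{2\pi}e^{iq\phi}\,d\phi=0$, and the right side vanishes by (2). If $q=0$, then (8) reads $\hat f_0^l=\lambda_lc_l$, which is the definition (3). This proves the claim.

Now multiply (8) by $\pi(\mu)$ and integrate. Since $f$ and $h$ are bounded, Fubini's theorem gives $Eh(X)=\lambda_l\int_{S^2}h(\mu)\pi(\mu)\,d\mu$ for every $h\in H_l$. Taking complex conjugates gives the lemma. □
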